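\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\hh}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\nor}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Learning convolution predictors for unknown linear recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a signal obeying an unknown, non-explosive linear
recurrence of order $s$ can be forecast from $n$ samples with noise level
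$\sigma$. The amplitudes are arbitrary, and the characteristic roots may be
close or repeated. We learn a convolution kernel by a convex program
regularized in the Fourier domain, and prove that its one-step squared error
is at most of order $\sigma^2s^2\log n/n$. A lower bound shows that this is the
minimax rate for $s\le n^{1/2-\alpha}$, with $\alpha>0$ fixed. The rate
persists up to the horizon $h=n/s^2$, after which it grows exponentially in
$s\sqrt{h/n}$. Up to logarithms, earlier results yield $s^4/n$ in polynomial
time and $s^3/n$ otherwise. The proof rests on a trade-off between the space
and frequency localization of predicting kernels.
\end{abstract}
\maketitle

\section{Introduction}
A basic task in learning from time series is to predict a future value from a
noisy record of the past. The simplest models with long memory are the
solutions of linear recurrences, or equivalently the outputs of autonomous
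linear dynamical systems. They include polynomial trends, oscillations, damped
transients, and sums and products of these. If the recurrence is known,
forecasting is a linear regression problem. If it is unknown, it may be
impossible to identify, since very different sets of roots can generate almost
the same samples. One can still hope to learn a good predictor directly.

In this paper, the data are
\begin{equation}\label{eq:model}
y_t=x_t+\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $x$ solves an unknown recurrence of order $s$ with roots in the closed
unit disc, and the target is $x_{n+h}$. In the 1990s, Nemirovski asked what
the statistical complexity of estimating solutions of an unknown recurrence
is, and whether a tractable estimator attains it; see \cite{N92,O24}. For the
error averaged over the observed window, both questions were answered up to
logarithms in \cite{O24}. For forecasting, even the power of $s$ has remained
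open. We determine it, together with the logarithmic factor.

\subsection{Related work}
The problem lies between several lines of research, which we recall in turn.

\noindent\textbf{Learning convolution operators.}
A related problem appears in the work of Magnani, De Vito, Hennig and Rosasco
\cite{MDHR}. They learn a convolution operator on a compact Abelian group from
input/output pairs, by regularizing its kernel with a strength that varies
with the frequency. They then explain the resulting rates through space and
frequency localization. They do not consider forecasting, but our results
admit a similar interpretation. Here there is a single trajectory, and
the object whose localization matters is the kernel itself.

\noindent\textbf{Adaptive filtering.}
Fitting a convolution kernel to one noisy signal, under a bound on the $L^1$
norm of its Fourier transform, is the method of
\cite{N92,JN09,HJNO15,OHJN16,OHJN18}. Our error decomposition is an instance
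of the commutation argument in \cite{JN09,HJNO15}. For one-sided estimation of
a sum of $s$ oscillations at a given time, the bounds in \cite{OHJN16,OHJN18}
give a squared error of order $\sigma^2s^6/n$, up to logarithms.

\noindent\textbf{Estimation under shift-invariance.}
The closest work is Ostrovskii's \cite{O24}. Up to logarithms, he obtains the
average squared error $\sigma^2s/n$ on the observed window, using a two-sided
kernel built from the Christoffel function. We use his construction as our
first step. For one-sided kernels, the relevant Fourier norm in \cite{O24}
grows from $s/n$ to $s^2/n$, and the guarantee still concerns an average over
the window. Passing from an average to a forecast by the Cauchy--Schwarz
inequality costs another factor $s^2$. Thus, up to logarithms, the best
forecasts we can extract from the literature have squared error
$\sigma^2s^4/n$ in polynomial time, and $\sigma^2s^3/n$ if one may project the
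denoised signal onto the nonconvex model.

\noindent\textbf{Line spectra and linear systems.}
Sharp guarantees for atomic norm denoising assume separated frequencies
\cite{TBR15}. Online prediction of marginally stable systems is studied, for
instance, in \cite{HLSZZ18,GLSZZ20}. These works allow inputs or process
noise, which we do not. Their bounds concern cumulative loss and depend on the
size and conditioning of the system, whereas ours hold at a prescribed time
and depend on the system only through its order.

\noindent\textbf{Extremal problems for exponential sums.}
For a known recurrence, the scale $s^2/n$ is familiar from Tur\'an-type
inequalities \cite{H83,K08}. These control the Euclidean norm of a predicting
kernel, which is not enough to learn it. The stronger norm we use is a
discretized Besov norm, of a type that is classical in rational approximation
\cite{P03}. The idea of gaining smoothness by damping an analytic function
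near its singular set goes back at least to Carleson \cite{C52}.

\subsection{Contribution}
We give a polynomial-time forecast whose mean squared error is at most
\[
C\sigma^2\,\frac{s^2\log n}{n}\,e^{Cs\sqrt{h/n}},
\]
and a lower bound of the same form, with $\log(en/s^2)$ in place of $\log n$.
This settles the minimax rate, up to a constant, for $s\le n^{1/2-\alpha}$ and
horizons up to order $n/s^2$. It also gives the minimax rate for recovering a
sum of $s$ oscillations in the uniform norm.

The main step is deterministic. We show that every non-explosive recurrence
has an exact predictor of norm $O(s/\sqrt n)$, in a norm that accounts for
localization in space and in frequency at all scales. We also show that the
Fourier $L^1$ norm used in earlier work cannot be smaller than a multiple of
$s^2/n$, as conjectured in \cite{O24}.

\subsection*{Plan of the paper}
Section~\ref{sec:back} collects the facts we need from Harmonic Analysis.
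Section~\ref{sec:model} describes the model and the estimator.
Section~\ref{sec:theory} states the results and interprets them in terms of
localization. Section~\ref{sec:app} treats uniform recovery, and
Section~\ref{sec:concl} lists what remains open. The proofs are in the
appendix.

\subsection*{Notation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and
$a\asymp b$ if also $b\lesssim a$. The value of $C$ may change from line to
line. The Euclidean norm of a sequence is $\nor{\cdot}_2$. The open unit disc
is $\D$, and $\log$ is the natural logarithm.

\section{Background on Harmonic Analysis on the circle}\label{sec:back}
Let $\T$ be the unit circle, with Haar measure $d\xi$ of total mass one, and
let $\T_n$ be the subgroup of $n$-th roots of unity. We identify a finitely
supported kernel $(w_u)_{u\ge0}$ with the polynomial $w(z)=\sum_uw_uz^u$,
whose restriction to $\T$ is its Fourier transform. It acts on signals by
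\[
(w*x)_t=\sum_uw_ux_{t-u},\qquad\text{so that}\qquad (vw)*x=v*(w*x).
\]
For $f$ analytic in $\D$, set
\[
M_1(f,r)=\int_\T|f(r\xi)|\,d\xi,\qquad M_\infty(f,r)=\max_{\xi\in\T}|f(r\xi)|.
\]
We use the following classical facts, where $p\in\{1,\infty\}$; see
\cite{DL93,D70,Z02}.

\begin{enumerate}[(F1)]
\item \emph{Growth of means.} $M_p(f,r)$ is nondecreasing in $r$. If $f$ is a
polynomial of degree at most $d$, then $M_p(f,1)\le r^{-d}M_p(f,r)$ for
$0<r\le1$.
\item \emph{Bernstein's inequality.} If $f$ is a polynomial of degree at most
$d$, then $M_p(f',1)\le d\,M_p(f,1)$.
\item \emph{Fej\'er--Riesz theorem.} A nonzero, nonnegative trigonometric
polynomial of degree at most $d$ equals $|g|^2$ on $\T$, for a polynomial $g$
of degree at most $d$ with no zeros in $\D$.
\item \emph{Herglotz representation.} If $|f|\le1$ and $f$ has no zeros in
$\D$, there is a positive measure $\mu$ on $\T$, of mass $-\log|f(0)|$, with
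\[
-\log|f(z)|=\int_\T\frac{1-|z|^2}{|\xi-z|^2}\,d\mu(\xi),\qquad
\left|\frac{f'(z)}{f(z)}\right|\le2\int_\T\frac{d\mu(\xi)}{|\xi-z|^2}.
\]
If $f$ is a polynomial, then $d\mu=-\log|f(\xi)|\,d\xi$.
\item \emph{De la Vall\'ee Poussin means.} Let $V_kf$ be obtained by
multiplying the $u$-th Taylor coefficient of $f$ by $\min\{1,(2-u/k)_+\}$. It
has degree less than $2k$, agrees with $f$ up to order $k$, and satisfies
\begin{gather*}
M_\infty(V_kf,r)\le3M_\infty(f,r),\qquad M_1((V_kf)',r)\le3M_1(f',r),\\
M_1(f-V_kf,r)\lesssim k^{-1}M_1(f',r).
\end{gather*}
The last bound follows from Jackson's theorem in $L^1$.
\end{enumerate}

\section{Learning convolution predictors with regularization}\label{sec:model}
We first specify the signals, then the set of kernels in which we search, and
finally the estimator.

\subsection{Statistical model}
Let $\X_s$ be the set of complex sequences $(x_t)_{t\ge1}$ such that
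$(Q*x)_t=0$ for all $t>s$, for some polynomial
\begin{equation}\label{eq:Q}
Q(z)=\prod_{k=1}^s(1-\lambda_kz),\qquad|\lambda_k|\le1 .
\end{equation}
By the Cayley--Hamilton theorem, $\X_s$ contains $x_t=c^\top M^{t-1}v$ for all
vectors $c,v$ and all $s\times s$ matrices $M$ of spectral radius at most one.
We observe \eqref{eq:model}, where
\begin{enumerate}[i)]
\item the signal $x$ belongs to $\X_s$, and $Q$ is unknown;
\item the $\epsilon_t$ are independent, centered, circular complex Gaussian
variables with $\E|\epsilon_t|^2=\sigma^2$.
\end{enumerate}
Unless stated otherwise, we assume
\begin{equation}\label{eq:range}
n\ge2^{10},\qquad1\le s\le\sqrt n,\qquad1\le h\le n/16,
\end{equation}
and we write
\[
T=n+h,\qquad\gamma=s\sqrt{h/n}.
\]
A kernel $w$ is an \emph{exact predictor} for $Q$ if $z^h$ divides $w$ and $Q$
divides $1-w$. The first condition says that $w$ only uses values at least $h$
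steps old, and the second that it reproduces the solutions of the recurrence.
The next two examples, with $h=1$, are counterparts of the two kinds of input
signals in \cite{MDHR}. The space variable is now the lag.

\begin{exa}[Frequency localization]\label{ex:freq}
Let $\lambda_1,\dots,\lambda_s$ be distinct elements of $\T_n$. Then
$w_u=n^{-1}\sum_k\lambda_k^u$, $1\le u\le n$, is an exact predictor with
$\nor{w}_2^2=s/n$. It involves only $s$ frequencies, and its lags range over
the whole window.
\end{exa}

\begin{exa}[Space localization]\label{ex:space}
Let $Q=(1-z)^s$, so that $x$ is a polynomial of degree less than $s$. Such a
polynomial can be concentrated on the last $n/s^2$ samples
(Lemma~\ref{lem:needle}). An exact predictor of small norm must therefore put
substantial weight on these few lags, which spreads it over a band of
frequencies of width $s^2/n$.
\end{exa}

\subsection{A multiscale hypothesis space}
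Let $J=\lceil\log_2n\rceil$, and set $\delta_j=2^{-j}$ and $r_j=1-\delta_j$
for $1\le j\le J$. For a polynomial $w$, define
\begin{equation}\label{eq:norms}
\nor{w}_B=\sum_{j=1}^J\delta_j^{1/2}\,\frac1n\sum_{\omega\in\T_n}|w'(r_j\omega)|,
\qquad
|w|_\infty=\max_{j\le J,\ \omega\in\T_n}|w(r_j\omega)|.
\end{equation}
The $j$-th term of $\nor{w}_B$ is a Fourier $L^1$ norm that emphasizes lags of
order $2^j$. The product rule gives
\begin{equation}\label{eq:leibniz}
\nor{vw}_B\le\nor{v}_B|w|_\infty+|v|_\infty\nor{w}_B .
\end{equation}
Let $C_0\ge1$ be the absolute constant of Theorem~\ref{thm:kernel} below, and
let $A=C_0e^{C_0\gamma}$. Our hypothesis set is
\begin{equation}\label{eq:H}
\hh=\Big\{w\ :\ z^h\text{ divides }w,\quad\deg w\le\frac{3n}8,\quad
|w|_\infty\le A,\quad\nor{w}_B\le\frac{As}{\sqrt n}\Big\}.
\end{equation}

\subsection{The estimator}
For a good kernel $w$, the residual $(1-w)*y$ should contain nothing that a
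second kernel could extrapolate. Accordingly, we set
\begin{equation}\label{eq:est}
\LL(w)=\max_{v\in\hh}\big|\big(v(1-w)*y\big)_T\big|,\qquad
\wh w\in\operatorname*{argmin}_{w\in\hh}\LL(w),\qquad
\wh x_T=(\wh w*y)_T,
\end{equation}
breaking ties by the Euclidean norm. The polynomial $v(1-w)$ is divisible by
$z^h$ and has degree less than $n$, so only $y_1,\dots,y_n$ are used. The
estimator does not depend on $\sigma$.

\begin{rmk}
The set $\hh$ is convex, compact and invariant under multiplication by unit
scalars. Hence the modulus in \eqref{eq:est} can be replaced by the real part,
and we obtain a bilinear saddle point problem. Moreover, $\hh$ is described by
$O(n\log n)$ second-order cone constraints. By \eqref{eq:norms} and
\eqref{eq:l2} below, it lies between two Euclidean balls whose radii have a
ratio polynomial in $n$. So $\LL$ can be minimized to accuracy $\eta$ in time
polynomial in $n$ and $\log(2+\nor{y}_2/\eta)$. By
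Proposition~\ref{prop:dec}, this adds at most $\eta$ to the error bound.
\end{rmk}

\section{Theoretical analysis of the forecasting error}\label{sec:theory}
We measure the difficulty of the problem by the minimax risk
\[
\RR(n,s,h)=\inf_{\widetilde x_T}\ \sup_{x\in\X_s}\E|\widetilde x_T-x_T|^2,
\]
where the infimum is over all measurable functions of $y_1,\dots,y_n$.

\subsection{Main results}
\begin{thm}\label{thm:main}
Assume \eqref{eq:range}. For every $x\in\X_s$ and $\tau>0$, with probability
at least $1-e^{-\tau}$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:hp}
|\wh x_T-x_T|^2\lesssim\sigma^2\,\frac{s^2(\log n+\tau)}n\,e^{4C_0\gamma}.
\end{equation}
Moreover,
\begin{equation}\label{eq:minimax}
\sigma^2\,\frac{s^2\log(en/s^2)}n\,e^{\gamma}\ \lesssim\ \RR(n,s,h)\
\lesssim\ \sigma^2\,\frac{s^2\log n}n\,e^{4C_0\gamma},
\end{equation}
and \eqref{eq:est} attains the upper bound. In particular, if
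$s\le n^{1/2-\alpha}$ and $h\le n/s^2$, then
\[
\RR(n,s,h)\asymp\sigma^2\,\frac{s^2\log n}{n},
\]
with constants depending only on $\alpha>0$.
\end{thm}

The restriction $s\le\sqrt n$ is natural. The classes $\X_s$ are nested, so
\eqref{eq:minimax} gives $\RR\gtrsim\sigma^2$ for all larger $s$. The upper
bound follows from the next result, which says that the hypothesis set is well
specified.

\begin{thm}\label{thm:kernel}
There is an absolute constant $C_0\ge1$ such that, under \eqref{eq:range},
every $Q$ of the form \eqref{eq:Q} has an exact predictor $w_*$ in $\hh$.
\end{thm}

\begin{rmk}[Other perturbations]
The proof gives the deterministic bound
$|\wh x_T-x_T|\le7A^2sn^{-1/2}\nor{y-x}_*$ for every $x\in\X_s$. Here
$\nor{\cdot}_*$ is the largest modulus of at most $n^2$ fixed linear forms,
each of Euclidean norm at most $\sqrt{32}$. So \eqref{eq:hp} also holds for
real or sub-Gaussian noise. If the signal is only within distance $\kappa$ of
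$\X_s$, in the Euclidean norm on $\{1,\dots,n\}$, the error in forecasting the
approximating sequence increases by at most $CA^2s\kappa/\sqrt n$.
\end{rmk}

\begin{rmk}[Unknown order]\label{rmk:adapt}
If $\sigma$ is known, then for each given $\tau$ the bound \eqref{eq:hp} can
be attained in polynomial time without knowing $s$; see
Appendix~\ref{app:dec}.
\end{rmk}

\subsection{Exact predictors and space/frequency localization}
The usual way to control a learned kernel is the inequality
\[
|(w*\epsilon)_T|\le M_1(w,1)\,\max_{\xi\in\T}\Big|\sum_t\epsilon_t\xi^t\Big|,
\]
in which the maximum is of order $\sigma\sqrt{n\log n}$. It rewards frequency
localization only, and it is inefficient in Example~\ref{ex:space}.

\begin{prop}\label{prop:barrier}
Let $1\le s\le\sqrt n$ and $0\le h\le n/16$. Let $w$ be supported on
$\{h,\dots,n+h-1\}$, and suppose that $(w*x)_T=x_T$ for every polynomial $x$
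of degree less than $s$. Then the mean of $|w|$ over $\T$, or over $\T_N$ for
any $N\ge n$, is at least $s^2/(33n)$.
\end{prop}

For $s\le\sqrt n$, this is the lower bound conjectured in
\cite[Section~1.1]{O24}. It shows that the inequality above cannot give a
squared error below $\sigma^2s^4\log n/n$. The norm $\nor{\cdot}_B$ avoids the
obstruction, because it charges less for frequency content carried by short
lags. A causal notch of width $a$ costs only $\sqrt a$. Informally,
Example~\ref{ex:freq} requires $s$ notches of width $1/n$, and
Example~\ref{ex:space} requires one notch of width $s^2/n$. Both cost
$s/\sqrt n$.

The proof of Theorem~\ref{thm:kernel} reduces a general configuration of roots
to a combination of these two cases. We first find a multiple $P$ of $Q$ whose
modulus is small only on some arcs, with centers $c_k$ and lengths $\ell_k$,
where $\sum_k\ell_k\lesssim s/n$. Causality can force the phase of $P$ to
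oscillate on the wider band of length $a_k=n\ell_k^2$ around $c_k$. We damp
these oscillations by causal factors $b_k$ with
\[
|b_k(\xi)|^2=\frac1{1+a_k}\cdot
\frac{|\xi-c_k|^2}{|\xi-c_k|^2+a_k^2/(1+a_k)},\qquad\xi\in\T .
\]
The second fraction is the Fourier-domain ridge shrinkage factor of
\cite{MDHR}, for a first difference at the frequency $c_k$. As in that work,
the regularization parameter varies with the frequency. Here it is set by the
size of the local cluster of roots, and the total cost is
$\sum_k\sqrt{a_k}\lesssim s/\sqrt n$.

\subsection{Discussion}
Suppose that $h\le n/s^2$. If $Q$ is known, the minimax risk for the worst $Q$
is of order $\sigma^2s^2/n$. The upper bound is attained by $w_*$, in view of
\eqref{eq:l2}, and the lower bound is in Remark~\ref{rmk:known}. Hence, for
$s\le n^{1/2-\alpha}$, not knowing the recurrence multiplies the worst-case
risk by a factor of order exactly $\log n$.

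This cannot be deduced from a general theorem on mimicking an unknown kernel
of Euclidean norm $\rho/\sqrt n$. In that generality, the pointwise squared
error can be as large as $\sigma^2\rho^4\log n/n$ \cite{HJNO15}, and here
$\rho$ is of order $s$. Recurrences do better because their predictors of
large norm are localized in space, and there are fewer such kernels to search
among.

Theorem~\ref{thm:main} also determines how far ahead one can forecast. Fix
$\sigma$ and let $s\le n^{1/2-\alpha}$. Within the range \eqref{eq:range}, the
risk tends to zero if $h\le c_\alpha(n/s^2)\log^2n$, and it tends to infinity
if $h\ge4(n/s^2)\log^2n$.

\section{Application to uniform recovery of harmonic oscillations}\label{sec:app}
Let $\X_s^\circ$ be the subset of $\X_s$ obtained by requiring $|\lambda_k|=1$
for all $k$. Juditsky and Nemirovski \cite{JN15} studied the detection of such
signals when their size is measured in the uniform norm, and found the
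threshold up to factors polynomial in $s$ and logarithmic in $n$. Forecasting
in both directions of time gives the sharp order, for estimation as well as
for detection.

\begin{thm}\label{thm:sup}
Let $n\ge2^{11}$ and $1\le s^2\le n/2$. Then
\[
\sigma^2\,\frac{s^2\log(en/s^2)}n\lesssim
\inf_{\widetilde x}\sup_{x\in\X_s^\circ}\E\max_{1\le t\le n}|\widetilde x_t-x_t|^2
\lesssim\sigma^2\,\frac{s^2\log n}n,
\]
and the upper bound is attained in polynomial time. Moreover, consider testing
$x=0$ against the signals $x\in\X_s^\circ$ with $\max_{t\le n}|x_t|\ge\rho$.
There are absolute constants $C,c>0$ such that the two error probabilities can
be made at most $1/n$ if $\rho\ge C\sigma s\sqrt{\log n/n}$, while their sum
is at least $1/2$ for every test if $\rho\le c\sigma s\sqrt{\log(en/s^2)/n}$.
\end{thm}

\section{Conclusion}\label{sec:concl}
Regularizing a convolution kernel according to its joint localization in space
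and frequency gives minimax optimal forecasts for unknown non-explosive
recurrences, in polynomial time. Two gaps remain in \eqref{eq:minimax}. The
logarithmic factors differ when $s=n^{1/2-o(1)}$, and the constants in the
exponents differ, which matters when $h$ is much larger than $n/s^2$. Systems
driven by inputs or by process noise are a natural next case.

\appendix
\section{Proofs}

\subsection{Functional tools}
This subsection proves Theorem~\ref{thm:kernel}. For $f$ analytic in $\D$, we
use the continuous version of $\nor{\cdot}_B$,
\[
[f]=\sum_{j=1}^J\delta_j^{1/2}M_1(f',r_j).
\]
It satisfies $[fg]\le[f]\sup_\D|g|+[g]\sup_\D|f|$. Note that
$\sum_{j\le J}\delta_j^{-1/2}\lesssim\sqrt n$. If $c\in\T$,
$1/2\le r=1-\delta<1$, and $\xi=ce^{2\pi i\theta}$ with $|\theta|\le1/2$, then
\begin{equation}\label{eq:dist}
|r\xi-c|^2=\delta^2+4r\sin^2(\pi\theta)\ge\delta^2+8\theta^2,\qquad
\int_\T\frac{d\xi}{|r\xi-c|^2}=\frac1{1-r^2}\le\frac1\delta .
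\end{equation}

In the first lemma, $1-|P|^2$ is the two-sided kernel of
\cite[Proposition~2.1]{O24}. We take a causal factor of its complement.

\begin{lem}\label{lem:P}
There is a polynomial $P$ of degree at most $n/8$, divisible by $Q$ and with
no zeros in $\D$, such that
\[
|P|\le1\ \text{ on }\overline\D,\qquad\int_\T(1-|P|^2)\,d\xi\le\frac{8s}n .
\]
\end{lem}
\begin{proof}
Let $m=\lfloor n/8\rfloor$ and $d=\deg Q\le s\le m$. The multiples of $Q$ of
degree at most $m$ form a subspace of $L^2(\T)$ of dimension $m+1-d$. Let
$(Qg_l)_l$ be an orthonormal basis of it. Evaluation at a point $\xi\in\T$ has
squared norm $m+1$ on the polynomials of degree at most $m$. Hence Bessel's
inequality gives $\sum_l|Q(\xi)g_l(\xi)|^2\le m+1$.

By (F3), $(m+1)^{-1}\sum_l|g_l|^2=|g|^2$ on $\T$, where $\deg g\le m-d$ and
$g$ has no zeros in $\D$. Set $P=Qg$. By \eqref{eq:Q}, $P$ has no zeros in
$\D$. It is bounded by one on $\T$, hence on $\overline\D$, and
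$\int|P|^2=1-d/(m+1)\ge1-8s/n$.
\end{proof}

Let $U=-\log|P|\ge0$ on $\T$. The next lemma describes where the mass of $U$
lies.

\begin{lem}\label{lem:arcs}
There are disjoint arcs $I_1,\dots,I_K$, possibly none, with measures $\ell_k$
and complement $I_0$, such that the numbers $a_k=n\ell_k^2$ satisfy
\[
\sum_{k=1}^K\sqrt{a_k}\le\frac{16s}{\sqrt n},\qquad
\int_{I_k}U\,d\xi\le64a_k\quad(k\ge1),\qquad
\int_{I_0}U\,d\xi\le\frac{64s}n .
\]
\end{lem}
\begin{proof}
By Markov's inequality, the set $\{|P|^2<1/2\}\subset\T$ has measure at most
$16s/n\le1/2$. It is a finite union of disjoint open arcs, at whose endpoints
$|P|=2^{-1/2}$. Let $I_1,\dots,I_K$ be those of measure greater than $1/n$.
The first bound follows.

By (F2), $|P'|\le n/8$ on $\overline\D$. Every point of one of the remaining
arcs is within distance $\pi/n$ of an endpoint. Hence
$|P|\ge2^{-1/2}-\pi/8\ge1/4$ on $I_0$. On that set,
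$U\le(1-|P|^2)/(2|P|^2)\le8(1-|P|^2)$, which gives the third bound.

Finally, let $\xi_0$ be an endpoint of $I_k$ and let $z=(1-1/n)\xi_0$. Then
$|P(z)|\ge2^{-1/2}-1/8\ge1/2$. For $\xi\in I_k$ we have
$|\xi-z|\le2\pi\ell_k+1/n\le8\ell_k$. Since $U\ge0$ and $1-|z|^2\ge1/n$, (F4)
gives
\[
\log2\ge-\log|P(z)|\ge\frac1{64n\ell_k^2}\int_{I_k}U\,d\xi .\qedhere
\]
\end{proof}

Let $c_k$ be the center of $I_k$, and define
\[
b_k(z)=\frac{1-\overline{c_k}z}{1+a_k-\overline{c_k}z},\qquad
b=\prod_{k=1}^Kb_k .
\]

\begin{lem}\label{lem:damp}
The function $b$ has no zeros in $\D$ and $|b|\le1$ there. Moreover,
\[
-\log|P(0)b(0)|\lesssim\frac{s^2}n,\qquad[b]\lesssim\frac s{\sqrt n},\qquad
\sum_{j=1}^J\delta_j^{1/2}M_1(bP',r_j)\lesssim\frac s{\sqrt n}.
\]
\end{lem}
\begin{proof}
For $z\in\D$, the number $1-\overline{c_k}z$ has positive real part and
modulus $|z-c_k|$. Hence $b_k(z)\neq0$ and
\begin{equation}\label{eq:bk}
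|b_k(z)|\le\min\Big\{1,\frac{|z-c_k|}{a_k}\Big\},\qquad
|b_k'(z)|\le\frac{a_k}{|z-c_k|^2+a_k^2}.
\end{equation}
We have $-\log|P(0)|=\int U$ and $-\log b_k(0)\le a_k$. Since
$\sum a_k\le(\sum\sqrt{a_k})^2$, the first bound follows from
Lemma~\ref{lem:arcs}.

By \eqref{eq:dist} and \eqref{eq:bk},
$M_1(b_k',r_j)\lesssim\min\{1,a_k/\delta_j\}$. Summing two geometric series
gives $[b_k]\lesssim\sqrt{a_k}$. Therefore
$[b]\le\sum_k[b_k]\lesssim s/\sqrt n$.

For the last bound, set $G_k(z)=2\int_{I_k}U(\xi)|\xi-z|^{-2}d\xi$ for
$0\le k\le K$. Let $|z|=r_j$. Cauchy's estimate gives $|P'(z)|\le1/\delta_j$,
and (F4) gives $|P'(z)|\le\sum_{k\ge0}G_k(z)$. Since $|b|\le|b_k|\le1$,
\begin{equation}\label{eq:split}
|b(z)P'(z)|\le G_0(z)+\sum_{k=1}^K|b_k(z)|\min\{\delta_j^{-1},G_k(z)\}.
\end{equation}
By Fubini's theorem and \eqref{eq:dist}, the mean of $G_0$ on this circle is
at most $128s/(n\delta_j)$. Its contribution to the sum over $j$ is thus at
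most $Cs/\sqrt n$. We show that the $k$-th term of \eqref{eq:split}
contributes at most $C\sqrt{a_k}$, which suffices by Lemma~\ref{lem:arcs}.
Write $d=|z-c_k|$.

The part of the circle where $d\le2\pi\ell_k$ has normalized measure at most
$C\ell_k$, by \eqref{eq:dist}. It contributes at most
$C\ell_k\sum_j\delta_j^{-1/2}\lesssim\ell_k\sqrt n=\sqrt{a_k}$.

If $d>2\pi\ell_k$, then $|\xi-z|\ge d/2$ for all $\xi\in I_k$, so that
$G_k(z)\lesssim a_k/d^2$. By \eqref{eq:bk},
\[
|b_k(z)|G_k(z)\lesssim\min\{a_kd^{-2},d^{-1}\}
\le\min\{a_kd^{-2},a_k^{1/4}d^{-5/4}\}.
\]
By \eqref{eq:dist}, the mean of the right-hand side on the circle is at most a
constant times $\min\{a_k/\delta_j,(a_k/\delta_j)^{1/4}\}$. This part
therefore contributes at most a constant times
\[
\sum_{j:\,\delta_j\ge a_k}a_k\delta_j^{-1/2}
+\sum_{j:\,\delta_j<a_k}a_k^{1/4}\delta_j^{1/4}\lesssim\sqrt{a_k}.\qedhere
\]
\end{proof}

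The function $Pb$ has the required norm, but it is not a polynomial, and its
first $h$ coefficients are not those of the constant $1$. The next two lemmas
correct this without losing the factor $P$.

\begin{lem}\label{lem:trunc}
Let $q=\lfloor n/16\rfloor$. Then $|PV_qb|\le3$ on $\D$ and
$[PV_qb]\lesssim s/\sqrt n$.
\end{lem}
\begin{proof}
The first claim follows from (F5). For the second, write
\[
(PV_qb)'=P\,(V_qb)'+bP'+(V_qb-b)P'.
\]
The first two terms contribute at most $Cs/\sqrt n$, by (F5) and
Lemma~\ref{lem:damp}. For the third, (F1) and (F5) give
\[
M_1(V_qb-b,r_j)\le M_1(V_qb-b,r_J)\lesssim\frac{M_1(b',r_J)}n
\le\frac{\delta_J^{-1/2}[b]}n\lesssim\frac sn .
\]
Since $|P'|\le1/\delta_j$ on the circle of radius $r_j$, this term contributes
at most $C(s/n)\sum_j\delta_j^{-1/2}\lesssim s/\sqrt n$.
\end{proof}

\begin{lem}\label{lem:horizon}
The polynomial $g=V_h\big(1/(Pb)\big)$ satisfies
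\[
\sup_\D|g|\lesssim e^{C\gamma},\qquad[g]\lesssim e^{C\gamma}\frac s{\sqrt n}.
\]
\end{lem}
\begin{proof}
Apply (F4) to $Pb$. By Lemma~\ref{lem:damp}, the measure has mass at most
$Cs^2/n$. Set $\delta_*=s/(2\sqrt{nh})$. Then $\delta_*\le1/2$,
$h\delta_*=\gamma/2$ and $s^2/(n\delta_*)=2\gamma$. For
$\delta_*\le\delta\le1/2$, (F4) gives $|1/(Pb)|\le e^{Cs^2/(n\delta)}\le
e^{2C\gamma}$ on the circle of radius $1-\delta$. Combining this with the
bound on the logarithmic derivative in (F4), with \eqref{eq:dist} and with
(F5), we get
\[
M_\infty(g,1-\delta)\lesssim e^{C\gamma},\qquad
M_1(g',1-\delta)\lesssim e^{C\gamma}\frac{s^2}{n\delta}.
\]
Now $\deg g<2h$ and $(1-\delta_*)^{-2h}\le e^{4h\delta_*}=e^{2\gamma}$. By
(F1), the bounds at radius $1-\delta_*$ hold at all radii up to one, with a
larger $C$. This proves the first claim, and also
\[
[g]\lesssim e^{C\gamma}\frac{s^2}n\sum_j
\frac{\delta_j^{1/2}}{\max\{\delta_j,\delta_*\}}
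\lesssim e^{C\gamma}\frac{s^2}{n\sqrt{\delta_*}}
=e^{C\gamma}\sqrt{2\gamma}\,\frac s{\sqrt n}.
\]
Since $\sqrt{2\gamma}\le e^\gamma$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Set
\[
w_*=1-P\cdot V_qb\cdot g .
\]
Then $Q$ divides $1-w_*$, and $\deg w_*\le n/8+2q+2h\le3n/8$. Since $q\ge h$,
the polynomials $V_qb$ and $g$ agree with $b$ and $1/(Pb)$ up to order $h$.
Hence $z^h$ divides $w_*$. Lemmas~\ref{lem:trunc} and~\ref{lem:horizon} and
the product rule give
\[
\sup_\D|w_*|\lesssim e^{C\gamma},\qquad[w_*]\lesssim e^{C\gamma}s/\sqrt n .
\]
It remains to pass to the discrete norm. Let
$f(\theta)=w_*'(r_je^{2\pi i\theta})$. On each interval $I=[l/n,(l+1)/n]$ we
have $|f(l/n)|\le n\int_I|f|+\int_I|f'|$. Summing over $l$ and using (F2),
\[
\frac1n\sum_{l=0}^{n-1}|f(l/n)|\le(1+2\pi)\int_0^1|f| .
\]
Thus $\nor{w_*}_B\le(1+2\pi)[w_*]$, and $w_*\in\hh$ if $C_0$ is large enough.
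\end{proof}

\subsection{Probabilistic tools}
The sets $\Lambda_j=\{u:2^{j-1}\le u<2^j,\ h\le u<n\}$, $1\le j\le J$,
partition $\{h,\dots,n-1\}$. For $\epsilon\in\mathbb C^n$, define
\[
\nor{\epsilon}_*=\max_{j\le J,\ \omega\in\T_n}
\Big|\delta_j^{-1/2}\sum_{u\in\Lambda_j}
\frac{\epsilon_{T-u}}{u\,(r_j\omega)^{u-1}}\Big| .
\]

\begin{lem}\label{lem:noise}
Let $f$ be a polynomial of degree less than $n$ that is divisible by $z^h$.
For every $\epsilon\in\mathbb C^n$,
\begin{equation}\label{eq:l2}
|(f*\epsilon)_T|\le\nor{f}_B\nor{\epsilon}_*,\qquad
\nor{f}_2\le\sqrt{32}\,\nor{f}_B .
\end{equation}
For the Gaussian noise of our model,
$\nor{\epsilon}_*^2\le32\sigma^2(2\log n+\tau)$ with probability at least
$1-e^{-\tau}$.
\end{lem}
\begin{proof}
Fourier inversion on $\T_n$ gives
\[
f_u=\frac1n\sum_{\omega\in\T_n}\frac{f'(r_j\omega)}{u\,(r_j\omega)^{u-1}},
\qquad u\in\Lambda_j .
\]
Multiplying by $\epsilon_{T-u}$ and summing over $u$ and $j$ proves the first
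inequality. Since $r_j^{-2^j}\le4$, each linear form in $\nor{\cdot}_*$ has
squared Euclidean norm at most $2^j\cdot2^{j-1}\cdot4^{1-j}\cdot16=32$. The
choice $\epsilon_{T-u}=\overline{f_u}$ now gives the second inequality.
Finally, a circular Gaussian variable $Z$ with $\E|Z|^2\le32\sigma^2$
satisfies $\mathbb P[|Z|^2>32\sigma^2t]\le e^{-t}$. We conclude by a union
bound over the $nJ\le n^2$ forms.
\end{proof}

The lower bound uses the standard $\chi^2$ method for mixtures. The same
method produces the logarithm of $n/s^2$ for linear functionals of sparse
vectors \cite{CCT17}. Here the mixture consists of one wave packet, localized
in space, with a random frequency.

\begin{lem}\label{lem:lower}
Let $1\le s\le\sqrt n$ and $0\le h\le n/16$. There are signals
$x^\xi\in\X_s^\circ$, $\xi\in\T$, with a common value $x^\xi_T=\Delta>0$, such
that
\[
\Delta^2\gtrsim\sigma^2\,\frac{s^2\log(en/s^2)}n\,e^\gamma
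\qquad\text{and}\qquad\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\frac12 .
\]
Here $\mathbb P_0$ is the law of $y$ for $x=0$, and $\mathbb P_1$ is its law
for $x=x^\xi$ with $\xi$ uniform. Consequently, every estimator of $x_T$ has
worst-case mean squared error at least $\Delta^2/8$ on $\X_s^\circ$.
\end{lem}
\begin{proof}
Let $k=\lceil s/2\rceil$ and $v_t=sD_k(t)^2/(3\sqrt n)$, with $D_k$ as in
Lemma~\ref{lem:needle}. Then $v$ is a polynomial of degree less than $s$.
Since $1+2n/k^2\le9n/s^2$ and $2(k-1)\sqrt{h/n}\ge\gamma-1/2$, that lemma
gives
\[
\sum_{t=1}^nv_t^2\le1,\qquad\max_{1\le t\le n}v_t^2\le\frac{s^2}{9n},\qquad
v_T^2\gtrsim\frac{s^2}ne^\gamma .
\]
Define $\beta>0$ by $2\beta^2=\log(en/s^2)$, and set
$x_t^\xi=\sigma\beta v_t\xi^{T-t}$. This signal solves the recurrence with
$Q=(1-\overline\xi z)^s$, and $\Delta=\sigma\beta v_T$ has the stated size.

Let $\Phi(\xi)=\sum_{t=1}^nv_t^2\xi^{T-t}$. Under $\mathbb P_0$, the product
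of the likelihood ratios of $x^\xi$ and $x^{\xi'}$ has mean
$\exp(2\beta^2\operatorname{Re}\Phi(\xi\overline{\xi'}))$. Therefore
\[
1+\chi^2(\mathbb P_1\Vert\mathbb P_0)
=\int_\T e^{2\beta^2\operatorname{Re}\Phi(\xi)}\,d\xi .
\]
We have $|\Phi|\le1$ and $\int|\Phi|^2=\sum_tv_t^4\le s^2/(9n)$. Also
$\int\Phi$ equals $0$ if $h\ge1$, and $v_n^2\le s^2/(9n)$ if $h=0$. The
inequality $e^{at}\le1+at+e^at^2$, valid for $a\ge0$ and $|t|\le1$, gives
\[
\chi^2\le\big(2\beta^2+e^{2\beta^2}\big)\frac{s^2}{9n}\le\frac{2e}9<1 .
\]
Hence $\operatorname{TV}\le\frac12\sqrt{\chi^2}\le\frac12$. For any estimator
$\widetilde x_T$,
\[
\E_0|\widetilde x_T|^2+\E_1|\widetilde x_T-\Delta|^2
\ge\frac{\Delta^2}2(1-\operatorname{TV})\ge\frac{\Delta^2}4,
\]
which proves the last claim.
\end{proof}

\begin{rmk}\label{rmk:known}
With the single alternative $\xi=1$ and with $\beta=1/2$, we get
$\chi^2\le e^{1/2}-1<1$. So the risk is at least a constant times
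$\sigma^2s^2/n$ even when $Q=(1-z)^s$ is known.
\end{rmk}

\subsection{Error decomposition}\label{app:dec}
\begin{prop}\label{prop:dec}
Let $x\in\X_s$, let $y\in\mathbb C^n$ be arbitrary, and set $\epsilon=y-x$ and
$\nu=A^2sn^{-1/2}\nor{\epsilon}_*$. Then $\min_\hh\LL\le3\nu$, and every
$w\in\hh$ satisfies
\[
|x_T-(w*y)_T|\le\LL(w)+4\nu .
\]
\end{prop}
\begin{proof}
For $v,w\in\hh$, \eqref{eq:leibniz} gives
$\nor{v(1-w)}_B\le(1+2A)As/\sqrt n$. Since $A\ge1$, Lemma~\ref{lem:noise}
yields
\begin{equation}\label{eq:nu}
|(v(1-w)*\epsilon)_T|\le3\nu,\qquad|(w*\epsilon)_T|\le\nu .
\end{equation}
Let $w_*\in\hh$ be an exact predictor for the recurrence of $x$. If
$\deg f\le3n/8$, then $f(1-w_*)=GQ$ with $\deg G\le3n/4$. Since $T-3n/4>s$,
\begin{equation}\label{eq:kill}
(f(1-w_*)*x)_T=\sum_uG_u\,(Q*x)_{T-u}=0 .
\end{equation}
Taking $f=v\in\hh$ and using \eqref{eq:nu}, we get $\LL(w_*)\le3\nu$. Taking
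$f=1-w$, we get $((1-w)*x)_T=(w_*(1-w)*x)_T$. Hence
\[
x_T-(w*y)_T=(w_*(1-w)*y)_T-(w_*(1-w)*\epsilon)_T-(w*\epsilon)_T .
\]
The first term has modulus at most $\LL(w)$, and \eqref{eq:nu} bounds the
other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dec}, $|\wh x_T-x_T|\le7\nu$. With
Lemma~\ref{lem:noise}, this gives \eqref{eq:hp}. The estimator does not depend
on $\tau$, so integrating the tail gives the upper bound in
\eqref{eq:minimax}. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:adapt}]
Let $A_k,\hh_k,\LL_k$ be defined with $k$ in place of $s$, and let
$\eta^2=32\sigma^2(2\log n+\tau)$. Choose the smallest $k\le\sqrt n$ for which
some $w\in\hh_k$ has $\LL_k(w)\le3A_k^2k\eta/\sqrt n$, and forecast with this
$w$. On the event $\nor{\epsilon}_*\le\eta$, Proposition~\ref{prop:dec} shows
that such a $k$ exists and that $k\le s$. Since
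\[
\hh_k\subset\hh_s\subset\frac{sA_s}{kA_k}\,\hh_k,
\]
we have $w\in\hh_s$ and $\LL_s(w)\le3A_s^2s\eta/\sqrt n$. The same proposition
bounds the error by $7A_s^2s\eta/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
A signal in $\X_s^\circ$ extends to a solution on $\mathbb Z$, and the set of
these solutions is invariant under shifts and time reversal. Let
$n'=\lfloor n/2\rfloor$. For $t>n'$, estimate $x_t$ by \eqref{eq:est}, with
$h=1$, from the preceding $n'$ observations. For $t\le n'$, use the following
$n'$ observations in reverse order. In both cases $\gamma\le1$. By
\eqref{eq:hp} and a union bound, with probability at least $1-e^{-\tau}$,
\[
\max_{t\le n}|\wh x_t-x_t|^2\lesssim\sigma^2s^2(\log n+\tau)/n .
\]
Integrating gives the upper bound. Taking $\tau=\log n$ and comparing
$\max_t|\wh x_t|$ with $\rho/2$ gives the test. Both lower bounds follow from
Lemma~\ref{lem:lower} with $h=0$.
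\end{proof}

\subsection{Technical results}
The following polynomials are standard in approximation theory. Let
$\mathsf T_l$ be the Chebyshev polynomial of the first kind of degree $l$.

\begin{lem}\label{lem:needle}
For $k\ge1$, let $D_k(t)=k^{-1}\sum_{l=0}^{k-1}\mathsf T_l\big(1-2(n-t)/n\big)$.
Then $\deg D_k\le k-1$, $|D_k|\le1$ on $[0,n]$, and, for $0\le h\le n/16$,
\[
\sum_{t=1}^nD_k(t)^4\le1+\frac{2n}{k^2},\qquad
D_k(n+h)\ge\cosh\Big(\frac{k-1}2\sqrt{\frac hn}\Big).
\]
\end{lem}
\begin{proof}
For $t\in[0,n]$, write $1-2(n-t)/n=\cos\theta$, so that
$\sin^2(\theta/2)=(n-t)/n$. Since
$|\sum_{l<k}\cos l\theta|\le\min\{k,1/|\sin(\theta/2)|\}$, we have
$D_k(t)^2\le\min\{1,n/(k^2(n-t))\}$. Hence
\[
\sum_{t=1}^nD_k(t)^4\le1+\int_0^\infty\min\Big\{1,\frac n{k^2u}\Big\}^2du
=1+\frac{2n}{k^2}.
\]
Next, write $1+2h/n=\cosh\vartheta$ with $\vartheta\ge0$. Then
$\sinh(\vartheta/2)=\sqrt{h/n}\le1/4$, which implies
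$\vartheta\ge\sqrt{h/n}$. By Jensen's inequality,
$D_k(n+h)=k^{-1}\sum_{l<k}\cosh(l\vartheta)\ge\cosh((k-1)\vartheta/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $k=\lceil s/4\rceil$ and $x=D_k^4$, which has degree less than $s$. By
Lemma~\ref{lem:needle},
\[
1\le x_T=(w*x)_T\le\max_u|w_u|\sum_{t=1}^nx_t\le\frac{33n}{s^2}\max_u|w_u| .
\]
By Fourier inversion, $\max_u|w_u|$ is at most the mean of $|w|$ over $\T$, or
over $\T_N$ for $N\ge n$.
\end{proof}

\end{document}
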